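# Viscosity Iterative Techniques for Split Variational-like Inequalities and Strict Pseudo-Contractions in Banach Spaces: The Role of Opial's Property

Claude

*Autonomous unpublished manuscript*

## Abstract

AlNemer, Farid and Ali gave a viscosity method in Hilbert spaces for a common solution of a split variational-like inequality, a variational inequality, and fixed point problems for a nonexpansive mapping and finitely many strict pseudo-contractions. We extend it to uniformly convex and uniformly smooth Banach spaces, keeping the mappings nonexpansive or strictly pseudo-contractive with respect to the norm. We assume that the trifunctions are monotone, that the weights and step sizes stay away from zero, and that the viscosity mapping satisfies a contraction condition expressed through the duality mapping. If the space has Opial's property, the method converges strongly and uses finitely many values of the mappings per step. Without that property, the same holds when the limit lies in a prescribed increasing union of compact convex sets. Some restriction is unavoidable: in $L^p[0,1]$, $p\ne2$, no deterministic or randomized method based on values of the nonexpansive mapping converges, even weakly, on every solvable problem. For $1<p<\infty$ and $\sigma$-finite $\mu$, such a method exists in $L^p(\mu)$ exactly when $p=2$ or $\mu$ is purely atomic.

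**Keywords:** split variational-like inequality; strict pseudo-contraction; nonexpansive mapping; viscosity method; Banach space; Opial's property

**MSC:** 47H05; 47H09; 47J20; 47J25; 46B20

## 1. Introduction

Let $X_1$ and $X_2$ be real Banach spaces that are uniformly convex and uniformly smooth. Let $D_j\subset X_j$ be nonempty closed convex sets, and let $A:X_1\to X_2$ be bounded and linear. We write $\langle x,\xi\rangle$ for the value of a functional $\xi$ at $x$, and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:D_1\to X_1$.

The split feasibility problem of Censor and Elfving [2] asks for a point of $D_1$ whose image under $A$ lies in $D_2$. It is a special case of the split generalized general variational-like inequality problem (SGGVLIP). Given $B_j:D_j^3\to\mathbb R$ and $\psi_j:D_j^2\to\mathbb R$, this problem asks for $x\in D_1$ with $Ax\in D_2$ and

$$B_1(y,x;x)+\psi_1(y,x)-\psi_1(x,x)\ge0\qquad(y\in D_1),\tag{1}$$

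$$B_2(y,Ax;Ax)+\psi_2(y,Ax)-\psi_2(Ax,Ax)\ge0\qquad(y\in D_2).\tag{2}$$

Problem (1) is due to Kazmi and Ali [3]. It covers the equilibrium problem of Blum and Oettli [4]. For $f:D_1\to X_1^*$, it also covers the variational inequality problem (VIP) of Hartman and Stampacchia [5]: find $x\in D_1$ with

$$\langle y-x,fx\rangle\ge0\qquad(y\in D_1).\tag{3}$$

For a nonexpansive mapping $T$ and strict pseudo-contractions $S_1,\dots,S_N$, we consider

$$\Gamma=\bigcap_{i=1}^N\operatorname{Fix}(S_i)\cap\operatorname{Fix}(T)\cap\operatorname{Sol}(\mathrm{SGGVLIP})\cap\operatorname{Sol}(\mathrm{VIP}).$$

In Hilbert spaces, AlNemer, Farid and Ali [1] combined the resolvents $F^{(j)}_r$ of (1) and (2) with Moudafi's viscosity method [6]:

$$\begin{cases}u_n=F^{(1)}_{r_n}\big(x_n+\lambda A^*(F^{(2)}_{r_n}-I)Ax_n\big),\\ d_n=P_{D_1}(u_n-\alpha_nfu_n),\\ x_{n+1}=\eta_ng(x_n)+(1-\eta_n)P_{D_1}\Big[\sigma_nx_n+\gamma_nTd_n+\mu_n\sum_{i=1}^N\varphi_i^{(n)}S_ix_n\Big].\end{cases}\tag{4}$$

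Their main theorem asserts strong convergence to $t^*=P_\Gamma g(t^*)$, and they name the Banach space case as a direction for further work. For related Hilbert space schemes, Sulaver [7] recently determined how fast the parameters may vanish.

Most Banach space results follow one of two lines. The first measures progress by the norm and goes back to Reich [8] and Xu [9]. It handles nonexpansive mappings, but relies on sunny nonexpansive retractions and replaces (3) by a different, accretive problem [10].

The second line uses Alber's functional $\phi$ [11] or other Bregman distances. It handles equilibrium problems [12], split feasibility [13], Halpern iterations [14] and variational-like inequalities [3,15]; see [17] for a recent hybrid scheme. Here the mappings are typically required to be quasi-nonexpansive for $\phi$, or demimetric [16]. Outside Hilbert spaces, a nonexpansive mapping need not be of either kind.

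The closest work joining the two lines is based on the method of Matsushita and Takahashi [18], which Kamraksa and Wangkeeree [19] carried over to generalized mixed equilibrium problems. These methods project onto sets of the form

$$\overline{\operatorname{co}}\,\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}.$$

A single step therefore uses the values of $T$ on all of $C$. We know of no earlier method for the mixed problem in $\ell^p$, $p\ne2$, that uses finitely many values per step.

In this paper we give such a method and determine its limits.

- Theorem 1 proves strong convergence of a Banach space form of (4), under Assumptions 1 and 2 and with weights and step sizes bounded away from zero. The vectors $x-Tx$ and $x-S_ix$ are replaced by functionals that we call dual residuals. In Hilbert spaces the iterates are those of (4).
- Theorems 2 and 3 show that dual residuals relative to balls can be computed from finitely many values if and only if $X_1$ has Opial's property [20]. Relative to compact convex sets, they can always be so computed.
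- Theorem 4 shows that in an $\ell^q$-sum of infinitely many uniformly convex non-Opial spaces, such as $L^p[0,1]$ with $p\neq2$, no method based on values of $T$ converges on every solvable problem.

The proof of Theorem 1 follows the usual pattern for Halpern-type methods [14,30]. The procedure in Theorem 2 combines Gilbert's minimum distance algorithm [21], disjunctive cuts in the sense of Balas [22], and the convergence argument for shrinking projections [23]. The negative results use the resisting oracle idea of Nemirovsky and Yudin [24]. Hansen [25] studied whether one limit suffices to compute a quantity in the setting of spectral problems.

## 2. Preliminaries

In this section $X$ is uniformly convex and uniformly smooth, and $D\subset X$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence.

The normalized duality mapping $J:X\to X^*$ is a homogeneous, strictly monotone bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and

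$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{5}$$

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. This number lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$. Direct expansion gives

$$\phi(p,y)=\phi(p,x)+\phi(x,y)+2\langle p-x,Jx-Jy\rangle,\tag{6}$$

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{7}$$

If $Js=\sum_i\tau_iJw_i$ is a convex combination, then (6) yields

$$\sum_i\tau_i\phi(p,w_i)=\phi(p,s)+\sum_i\tau_i\phi(s,w_i).\tag{8}$$

For bounded sequences, $\phi(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$ [26].

The generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ over $D$. It is the unique $z\in D$ with $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in D$, and it satisfies [11]

$$\phi(p,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(p,x)\qquad(p\in D).\tag{9}$$

**Lemma 1** ([30]). *Let $q_n\ge0$ and $q_{n+1}\le(1-\theta_n)q_n+\theta_n\beta_n$. If $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup\beta_n\le0$, then $q_n\to0$.*

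**Assumption 1.** The functions $B:D^3\to\mathbb R$ and $\psi:D^2\to\mathbb R$ satisfy the following for all $x,y,z\in D$.

1. $B(y,x;z)=-B(x,y;z)$.
2. $B(\cdot,x;z)$ is convex and lower semicontinuous, and $B(y,x;\cdot)$ is continuous on segments.
3. $B(y,x;y)-B(y,x;x)\ge\alpha(x,y)$ for a function $\alpha$ with $\alpha(x,y)+\alpha(y,x)\ge0$.
4. $\psi$ is weakly continuous and convex in its first argument, and $\psi(x,x)-\psi(x,y)-\psi(y,x)+\psi(y,y)\ge0$.

**Lemma 2.** *Under Assumption 1, put $G(x,y)=B(y,x;x)+\psi(y,x)-\psi(x,x)$ and $\Sigma=\{x\in D:G(x,y)\ge0\text{ for all }y\in D\}$. Then $\Sigma$ is closed and convex. For $r>0$ and $x\in X$, exactly one point $z=F_rx\in D$ satisfies*

$$G(z,y)+\tfrac1r\langle y-z,J(z-x)\rangle\ge0\qquad(y\in D).\tag{10}$$

*Moreover:*

(a) *$\langle x-p,J(x-F_rx)\rangle\ge\|x-F_rx\|^2$ for $p\in\Sigma$.*

(b) *If $\inf r_n>0$, $x_n\rightharpoonup x$ and $x_n-F_{r_n}x_n\to0$, then $x\in\Sigma$.*

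**Proof.** Clearly $G(x,x)=0$, and $G(x,\cdot)$ is convex and lower semicontinuous. Conditions 1, 3 and 4 give $G(x,y)+G(y,x)\le-\alpha(x,y)$. Exchanging $x$ and $y$ and adding, we obtain $G(x,y)+G(y,x)\le0$.

We next check upper hemicontinuity. Let $x_t=x+t(z-x)$ with $x,z\in D$, and put $k_t(s)=B(y,x_s;x_t)$. Each $k_t$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. For $0<t<s\le\frac12$, concavity gives

$$k_t(t)\le k_t(s)+\tfrac{s-t}{s}\big(k_t(s)-k_t(2s)\big).$$

Let $t\downarrow0$ and then $s\downarrow0$. We get $\limsup_{t\downarrow0}k_t(t)\le k_0(0)$, so $\limsup_{t\downarrow0}G(x_t,y)\le G(x,y)$.

For a bifunction with these properties and any $u\in X$, there is $z\in D$ with $G(z,y)+\frac1r\langle y-z,Jz-Ju\rangle\ge0$ for all $y\in D$ [4,12]. Translating $D$ by $-x$ and taking $u=0$ gives (10). Uniqueness follows from the monotonicity of $G$ and the strict monotonicity of $J$.

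We also have Minty's characterization

$$\Sigma=\{x\in D:G(y,x)\le0\text{ for all }y\in D\}.\tag{11}$$

One inclusion is monotonicity. For the other, put $y_t=x+t(y-x)$, note that $0=G(y_t,y_t)\le tG(y_t,y)$, and let $t\downarrow0$. Thus $\Sigma$ is closed and convex.

Taking $y=p$ in (10) gives $\langle z-p,J(x-z)\rangle\ge0$, which is (a). In (b), the points $z_n=F_{r_n}x_n$ converge weakly to $x$, and

$$G(y,z_n)\le r_n^{-1}\langle y-z_n,J(z_n-x_n)\rangle\to0.$$

Hence $x\in\Sigma$ by (11). $\square$

A mapping $f:D\to X^*$ is *$\sigma$-inverse strongly monotone*, where $\sigma>0$, if $\langle x-y,fx-fy\rangle\ge\sigma\|fx-fy\|^2$ on $D$. For $u\in D$ and $\alpha>0$, define

$$Q_\alpha u=\operatorname*{argmin}_{z\in D}\big\{\alpha\langle z,fu\rangle+\tfrac12\|z-u\|^2\big\}.$$

In a Hilbert space, $Q_\alpha u=P_D(u-\alpha fu)$.

**Lemma 3.** *For such an $f$, the set $\operatorname{Sol}(\mathrm{VIP})$ is closed and convex. Moreover:*

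(a) *$\langle u-p,J(u-Q_\alpha u)\rangle\ge(1-\frac{\alpha}{4\sigma})\|u-Q_\alpha u\|^2$ for $p\in\operatorname{Sol}(\mathrm{VIP})$.*

(b) *If $\inf\alpha_n>0$, $u_n\rightharpoonup u$ and $u_n-Q_{\alpha_n}u_n\to0$, then $u\in\operatorname{Sol}(\mathrm{VIP})$.*

**Proof.** Since $f$ is monotone and Lipschitz, (11) applies to $G(x,y)=\langle y-x,fx\rangle$. This proves the first assertion. The point $z=Q_\alpha u$ satisfies

$$\langle y-z,\alpha fu+J(z-u)\rangle\ge0\qquad(y\in D).\tag{12}$$

Take $y=p$ and use $\langle z-p,fp\rangle\ge0$. Then

$$\begin{aligned}\langle z-p,J(u-z)\rangle&\ge\alpha\langle z-p,fu-fp\rangle\\&\ge\alpha\big(\sigma\|fu-fp\|^2-\|u-z\|\,\|fu-fp\|\big)\ge-\tfrac{\alpha}{4\sigma}\|u-z\|^2,\end{aligned}$$

which gives (a). In (b), monotonicity and (12) give $\langle y-u_n,fy\rangle\ge\langle y-u_n,fu_n\rangle\ge-o(1)$ for each $y\in D$. Now apply (11). $\square$

Following [27], $S:D\to X$ is an *$\varepsilon$-strict pseudo-contraction*, where $0\le\varepsilon<1$, if

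$$\langle Sx-Sy,J(x-y)\rangle\le\|x-y\|^2-\tfrac{1-\varepsilon}{2}\|(I-S)x-(I-S)y\|^2\qquad(x,y\in D).$$

In Hilbert spaces this is the definition used in [1]. We call $S$ *admissible* if it is a strict pseudo-contraction or is nonexpansive; in the latter case we set $\varepsilon=0$. Put

$$E=(1-\varepsilon)(I-S),\qquad V(e)=\{v:\|v-e\|\le\|v\|\}\cup\{v:2\langle e,Jv\rangle\ge\|e\|^2\}.$$

Every admissible mapping satisfies

$$x-y\in V(Ex-Ey)\qquad(x,y\in D).\tag{13}$$

Since $v\in V(e)$ implies $\|e\|\le2\|v\|$, the mapping $E$ is $2$-Lipschitz.

**Lemma 4.** *If $S$ is admissible, then $\operatorname{Fix}(S)$ is closed and convex. If $z_k\rightharpoonup z$ and $Ez_k\to0$, then $z\in\operatorname{Fix}(S)$.*

**Proof.** For nonexpansive mappings this is Browder's demiclosedness principle [28], together with the standard convexity of the fixed point set [29]. We adapt the classical argument to a strict pseudo-contraction.

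For $m=(x+y)/2$, the definition gives

$$\|Em-Ex\|^2\le\langle Em-Ex,J(y-x)\rangle,\qquad\|Ey-Em\|^2\le\langle Ey-Em,J(y-x)\rangle.$$

Adding these, we obtain

$$\|Em-Ex\|^2\le\|Ey-Ex\|\,\|y-x\|.\tag{14}$$

Hence the closed set $\operatorname{Fix}(S)$ is convex.

Let $C\subset D$ be bounded, closed and convex, with $\inf_{y\in C}\|Ey\|=0$. Put

$$r=\lim_{\delta\downarrow0}\ \inf\{\|y\|:y\in C,\ \|Ey\|\le\delta\},$$

and choose $y_k\in C$ with $Ey_k\to0$ and $\|y_k\|\to r$. By (14), $\liminf_{k,l\to\infty}\|(y_k+y_l)/2\|\ge r$. Uniform convexity makes $\{y_k\}$ a Cauchy sequence, so $C$ contains a fixed point.

Apply this to $C=\overline{\operatorname{co}}\{z_k:k\ge j\}$. The resulting fixed points converge weakly to $z$ as $j\to\infty$. Thus $z\in\operatorname{Fix}(S)$. $\square$

We need a substitute for subtracting a functional from a vector. For $x\in X$ and $b\in X^*$, put $y_t=J^{-1}(Jx-tb)$. Let $t=t(x,b)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with

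$$\phi(x,y_t)\le t\|b\|^2,\tag{15}$$

and define $x\ominus b=y_t$. By (7), $\phi(x,y_t)\le2t\|b\|\,\|x-y_t\|$. So (15) holds once $\|x-y_t\|\le\|b\|/2$, and the search is finite. In a Hilbert space, $t=1$ and $x\ominus b=x-b$.

**Lemma 5.**

(a) *For every $p\in X$,*
$$\phi(p,x\ominus b)\le\phi(p,x)-t(x,b)\big(2\langle x-p,b\rangle-\|b\|^2\big).$$

(b) *For bounded $\{x_n\}$ and $\{b_n\}$, we have $(x_n\ominus b_n)-x_n\to0$ if and only if $b_n\to0$.*

(c) *Let $p\in D$ and $\kappa>0$. Let $\{x_n\}\subset X$ be bounded, with $2\langle x_n-p,b_n\rangle\ge(1+\kappa)\|b_n\|^2$, and put $y_n=\Pi_D(x_n\ominus b_n)$. Then $\phi(p,y_n)\le\phi(p,x_n)$. If the difference of these two numbers tends to $0$, then $b_n\to0$ and $y_n-x_n\to0$.*

**Proof.** Part (a) follows from (6) and (15).

Write $t_n=t(x_n,b_n)$. By uniform continuity of $J$ and $J^{-1}$, the first condition in (b) is equivalent to $t_nb_n\to0$. Suppose that $\|b_n\|\ge\delta>0$ along a subsequence. For all sufficiently small $t$, uniformly in $n$, we have $\|x_n-J^{-1}(Jx_n-tb_n)\|\le\delta/2$. So $t_n$ stays away from $0$ along that subsequence. This proves (b).

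In (c), $\|b_n\|\le2\|x_n-p\|$ is bounded. By (a) and (9),

$$\phi(p,x_n)-\phi(p,y_n)\ge\kappa t_n\|b_n\|^2+\phi(y_n,x_n\ominus b_n).$$

If the left side tends to $0$, then $t_nb_n\to0$ and $y_n-(x_n\ominus b_n)\to0$. Now use (b). $\square$

**Definition 1.** Let $S$ be admissible, $x\in D$ and $Z\subset X$. A *dual residual of $S$ at $x$ relative to $Z$* is a functional $b\in X^*$ such that

$$\|b\|\ge\tfrac14\|Ex\|\qquad\text{and}\qquad\langle x-p,b\rangle\ge\tfrac12\|b\|^2\quad\text{for all }p\in\operatorname{Fix}(S)\cap Z.$$

In a Hilbert space, $b=Ex$ is a dual residual relative to every $Z$, by (13). In other spaces the natural candidate $J(Ex)$ can fail; see Example 1.

**Definition 2.** The space $X$ has *Opial's property* if every weakly null sequence $\{v_k\}$ satisfies

$$\liminf_k\|v_k\|<\liminf_k\|v_k-e\|\qquad(0\ne e\in X).\tag{16}$$

We call a nonempty bounded closed convex set $Z$ an *Opial set* if (16) holds for every weakly null sequence in $Z-Z$.

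Balls in a space with Opial's property are Opial sets. So are nonempty compact convex sets in any space. Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have Opial's property, while $L^p[0,1]$ does not when $p\ne2$ [20].

A *branching rule* for $Z$ assigns to each $e\ne0$ a nonempty finite set $\Xi(e)\subset X^*$ such that

$$\max_{\xi\in\Xi(e)}\langle v,\xi\rangle\ge1\qquad\text{for all }v\in V(e)\cap(Z-Z),\tag{17}$$

and such that $e\mapsto\max_{\xi\in\Xi(e)}\|\xi\|$ is locally bounded on $X\setminus\{0\}$. It depends only on $X$ and $Z$. Example 2 gives an explicit rule in $\ell^p$. The next proof uses the link between (16) and $J$ observed by Gossez and Lami Dozo [32].

**Lemma 6.** *Every Opial set has a branching rule.*

**Proof.** Fix $e\ne0$ and put

$$V_k=(Z-Z)\cap\bigcup_{\|e'-e\|<1/k}V(e').$$

We claim that $0$ lies outside the weak closure of some $V_k$. Suppose not. In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set [31, Section 2.8]. So each $V_k$ contains a weakly null sequence. All these sequences lie in a bounded part of a separable reflexive subspace, where the weak topology is metrizable. A diagonal choice gives $e_k\to e$ and $v_k\in V(e_k)\cap(Z-Z)$ with $v_k\rightharpoonup0$.

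Passing to a subsequence, we may assume that all $v_k$ satisfy the same alternative in the definition of $V$. If $\|v_k-e_k\|\le\|v_k\|$, then (16) fails. Otherwise $\liminf\langle e,Jv_k\rangle\ge\|e\|^2/2$. By uniform continuity of $J$, there is then $t>0$ with $\langle e,J(v_k-te)\rangle\ge0$ for large $k$. Inequality (5) gives $\|v_k-te\|\le\|v_k\|$, and (16) fails again. This proves the claim.

Thus some weak neighborhood $\{v:\langle v,\xi\rangle<1\text{ for all }\xi\in\Xi\}$, with $\Xi$ finite, misses $V_k$. This one set $\Xi$ satisfies (17) for all $e'$ near $e$.

Let $M(e)$ be the infimum of $\max_{\xi\in\Xi}\|\xi\|$ over the nonempty finite sets satisfying (17) at $e$. We have shown that $M$ is finite and locally bounded. Choose $\Xi(e)$ so that this maximum is at most $M(e)+1$. $\square$

The last lemma rests on the known fact that, without Opial's property, weak limits can differ from the $\Delta$-limits of Lim [33].

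**Lemma 7.** *Let $Y$ be a uniformly convex Banach space without Opial's property. Then there are vectors $v_l\rightharpoonup v\ne0$ and nonexpansive mappings $T_l:Y\to Y$ such that:*

(a) *$\operatorname{Fix}(T_l)$ is the segment $[0,v_l]$;*

(b) *for each $y\in Y$, we have $T_ly=0$ for all sufficiently large $l$.*

**Proof.** There are $w_l\rightharpoonup0$ and $e\ne0$ with $\lim\|w_l-e\|\le\liminf\|w_l\|$.

We use two facts from [29]. Every bounded sequence has a subsequence all of whose subsequences have the same asymptotic radius $r=\inf_y\limsup_l\|w_l-y\|$. In a uniformly convex space, this infimum is attained at exactly one point.

Pass to such a subsequence, and call that point $c$. It is also the unique minimizer for every further subsequence. Therefore

$$\|w_l-c\|\to r,\qquad\liminf_l\|w_l-y\|>r\quad(y\ne c).\tag{18}$$

The choice of $e$ forces $c\ne0$. Put $v_l=w_l-c\rightharpoonup-c$, and discard the finitely many terms with $v_l=0$. Define

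$$T_ly=\max\Big\{0,\ 1-\frac{\|y-v_l\|}{\|v_l\|}\Big\}\,v_l.$$

This is a nonexpansive retraction onto $[0,v_l]$, so (a) holds and $T_l0=0$. For $y\neq0$, (18) gives $\|y-v_l\|>\|v_l\|$ for large $l$. This proves (b). $\square$

**Assumption 2.** The mapping $g:D_1\to X_1$ is continuous, and there are $\vartheta\in[0,1)$ and $c\ge0$ such that, for $x,y\in D_1$,

$$\|g(x)\|\le\vartheta\|x\|+c,\qquad\langle x-y,Jg(x)-Jg(y)\rangle\le\vartheta\langle x-y,Jx-Jy\rangle.$$

In a Hilbert space, every $\vartheta$-contraction qualifies. In general, the assumption covers all constant mappings and all mappings $x\mapsto J^{-1}(\vartheta Jx+\xi)$ with $\xi\in X_1^*$.

## 3. Main Outcome

**Theorem 1.** *Let $X_1,X_2$ be uniformly convex and uniformly smooth, let $D_j\subset X_j$ be nonempty, closed and convex, and let $A:X_1\to X_2$ be bounded and linear. Let $(B_j,\psi_j)$ satisfy Assumption 1, with resolvents $F^{(j)}_r$ given by (10). Let $f:D_1\to X_1^*$ be $\sigma$-inverse strongly monotone, let $T:D_1\to X_1$ be nonexpansive, and let $S_i:D_1\to X_1$ be an $\varepsilon_i$-strict pseudo-contraction for $1\le i\le N$. Suppose that $\Gamma\ne\emptyset$ and that $g$ satisfies Assumption 2.*

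*Given sets $Z_n\subset X_1$ and $x_1\in D_1$, define*

$$\begin{cases}
v_n=x_n\ominus\lambda A^*J\big(Ax_n-F^{(2)}_{r_n}Ax_n\big),\\
u_n=\Pi_{D_1}\big(v_n\ominus J(v_n-F^{(1)}_{r_n}v_n)\big),\\
d_n=\Pi_{D_1}\big(u_n\ominus J(u_n-Q_{\alpha_n}u_n)\big),\\
w_{0,n}=d_n\ominus b_{0,n},\quad w_{i,n}=x_n\ominus b_{i,n}\ \ (1\le i\le N),\quad w_{N+1,n}=x_n,\\
s_n=\Pi_{D_1}J^{-1}\Big(\sum_{i=0}^{N+1}\tau_{i,n}Jw_{i,n}\Big),\\
x_{n+1}=\Pi_{D_1}J^{-1}\big(\eta_nJg(x_n)+(1-\eta_n)Js_n\big).
\end{cases}\tag{19}$$

*Here $b_{0,n}$ is a dual residual of $T$ at $d_n$, and $b_{i,n}$ is a dual residual of $S_i$ at $x_n$, all relative to $Z_n$. Assume:*

(i) *$\sum_{i=0}^{N+1}\tau_{i,n}=1$ and $\inf_{i,n}\tau_{i,n}>0$;*

(ii) *$\eta_n\in(0,1)$, $\eta_n\to0$ and $\sum\eta_n=\infty$;*

(iii) *$\lambda>0$ and $\lambda\|A\|^2<2$;*

(iv) *$\inf r_n>0$ and $0<\inf\alpha_n\le\sup\alpha_n<2\sigma$.*

*Then exactly one point $t^*\in\Gamma$ satisfies $t^*=\Pi_\Gamma g(t^*)$. If $t^*\in Z_n$ for all large $n$, then $x_n\to t^*$. In particular, this holds when $Z_n=\{x:\|x\|\le n\}$.*

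**Proof.** By Lemmas 2–4, $\Gamma$ is closed and convex. The continuous operator $\Phi=J-J\circ g$ satisfies, by (7),

$$\langle x-y,\Phi x-\Phi y\rangle\ge(1-\vartheta)\langle x-y,Jx-Jy\rangle\ge\tfrac{1-\vartheta}{2}\phi(y,x).\tag{20}$$

So $\Phi$ is strictly monotone, and $\langle x-y,\Phi x-\Phi y\rangle/\|x-y\|\to\infty$ as $\|x\|\to\infty$ with $y$ fixed. The variational inequality for a continuous, strictly monotone, coercive operator on a nonempty closed convex subset of a reflexive space has exactly one solution [5]. Hence there is a unique $t^*\in\Gamma$ with

$$\langle y-t^*,\Phi t^*\rangle\ge0\qquad(y\in\Gamma).\tag{21}$$

This is equivalent to $t^*=\Pi_\Gamma g(t^*)$.

Write $p=t^*$. Choose $n_0$ with $p\in Z_n$ for $n\ge n_0$, and consider only such $n$. Put

$$q_n=\phi(p,x_n),\qquad\Delta_n=q_n-\phi(p,s_n).$$

*Step 1: boundedness.* Let $a_n=Ax_n-F^{(2)}_{r_n}Ax_n$. Lemma 2(a) gives

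$$\langle x_n-p,\lambda A^*Ja_n\rangle\ge\lambda\|a_n\|^2.\tag{22}$$

Choose $\kappa\in(0,1]$ with $(1+\kappa)\lambda\|A\|^2\le2$ and $\kappa\le1-\sup_n\alpha_n/(2\sigma)$. By (22), Lemma 2(a) and Lemma 3(a), each of the first three lines of (19) satisfies the inequality required in Lemma 5(c). For the first line, take $D=X_1$. Lemma 5(a), (9) and Definition 1 now give

$$\phi(p,w_{0,n})\le\phi(p,d_n)\le\phi(p,u_n)\le\phi(p,v_n)\le q_n,\qquad\phi(p,w_{i,n})\le q_n.\tag{23}$$

Let $\bar s_n=J^{-1}(\sum_i\tau_{i,n}Jw_{i,n})$. From (8), (9) and (23),

$$\Delta_n\ge\tau_{0,n}\big(q_n-\phi(p,d_n)\big)+\sum_{i=0}^{N+1}\tau_{i,n}\phi(\bar s_n,w_{i,n})+\phi(s_n,\bar s_n)\ge0.\tag{24}$$

Using (8) and (9) again, we obtain

$$q_{n+1}\le\eta_n\phi(p,g(x_n))+(1-\eta_n)q_n.$$

Since $\|x_n\|\le\|p\|+\sqrt{q_n}$, Assumption 2 gives $\sqrt{\phi(p,g(x_n))}\le\vartheta\sqrt{q_n}+2\|p\|+c$. By induction,

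$$\sqrt{q_n}\le\max\Big\{\sqrt{q_{n_0}},\ \frac{2\|p\|+c}{1-\vartheta}\Big\}.$$

So all the vector sequences in (19) are bounded. The functionals are bounded too, because $2\langle x-p,b\rangle\ge\|b\|^2$ implies $\|b\|\le2\|x-p\|$.

*Step 2: along any subsequence with $\Delta_n\to0$, we have $s_n-x_n\to0$, and all weak cluster points of $\{x_n\}$ lie in $\Gamma$.*

All limits in this step are taken along that subsequence. By (24) and (i), $q_n-\phi(p,d_n)\to0$. So each of the three successive decreases from $q_n$ to $\phi(p,d_n)$ in (23) tends to $0$. Lemma 5(c) shows that $v_n-x_n$, $u_n-x_n$ and $d_n-x_n$ tend to $0$, and that

$$A^*Ja_n\to0,\qquad v_n-F^{(1)}_{r_n}v_n\to0,\qquad u_n-Q_{\alpha_n}u_n\to0.$$

By (22), also $a_n\to0$.

The remaining terms of (24) give $w_{i,n}-\bar s_n\to0$ for every $i$, and $s_n-\bar s_n\to0$. Since $w_{N+1,n}=x_n$, it follows that

$$s_n-x_n\to0,\qquad w_{0,n}-d_n\to0,\qquad w_{i,n}-x_n\to0.$$

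Lemma 5(b) yields $b_{i,n}\to0$ for $0\le i\le N$. By Definition 1, $d_n-Td_n\to0$ and $x_n-S_ix_n\to0$.

Lemmas 2(b), 3(b) and 4, together with the weak continuity of $A$, now place every weak cluster point in $\Gamma$.

*Step 3: strong convergence.* Put

$$y_n=J^{-1}\big(\eta_nJg(x_n)+(1-\eta_n)Js_n\big),\qquad c_n=\langle y_n-p,Js_n-Jg(x_n)\rangle.$$

The sequence $\{c_n\}$ is bounded, and $y_n-s_n\to0$. By (9) and (6),

$$q_{n+1}\le\phi(p,y_n)\le\phi(p,s_n)+2\langle y_n-p,Jy_n-Js_n\rangle=q_n-\Delta_n-2\eta_nc_n.$$

Equivalently,

$$q_{n+1}\le\big(1-(1-\vartheta)\eta_n\big)q_n+\eta_n\beta_n,\qquad\beta_n=(1-\vartheta)q_n-2c_n-\frac{\Delta_n}{\eta_n}.$$

Suppose that $\beta_n\ge\epsilon>0$ along a subsequence. There $\Delta_n=O(\eta_n)$, so $\Delta_n\to0$. By Step 2 and (20),

$$2c_n=2\langle x_n-p,\Phi x_n\rangle+o(1)\ge(1-\vartheta)q_n+2\langle x_n-p,\Phi p\rangle+o(1).$$

Step 2 and (21) also give $\liminf\langle x_n-p,\Phi p\rangle\ge0$ along the subsequence. This contradicts $\beta_n\ge\epsilon$.

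Hence $\limsup\beta_n\le0$. Lemma 1 gives $q_n\to0$, and so $x_n\to t^*$. $\square$

**Remark 1.** Let the spaces be Hilbert spaces, and let $g:D_1\to D_1$ be a contraction. Take $Z_n=X_1$ and

$$b_{0,n}=d_n-Td_n,\qquad b_{i,n}=(1-\varepsilon_i)(x_n-S_ix_n),\qquad\tau_{0,n}=\gamma_n,\qquad\tau_{i,n}=\frac{\mu_n\varphi_i^{(n)}}{1-\varepsilon_i}.$$

Then (19) is exactly (4). With $\varepsilon=\max_i\varepsilon_i$, the remaining weight satisfies

$$\tau_{N+1,n}\ge\frac{\sigma_n-\varepsilon+\varepsilon\gamma_n}{1-\varepsilon}.$$

This stays away from $0$ under the hypotheses of [1], provided $\inf\gamma_n>0$. We thus recover the main theorem of [1] with the additional conditions discussed in Remark 2. The bounded variation of $\varphi_i^{(n)}$ is not needed, and the range of $\lambda$ is doubled.

**Remark 2.** The statement in [1] contains neither the uniform bounds in (i) and (iv) nor the condition $\alpha(x,y)+\alpha(y,x)\ge0$. Some conditions of this kind are necessary.

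First, on $\mathbb R$ take $T=0$, $g\equiv1$ and $\gamma_n=\eta_n$, with all other data trivial. Then (4) becomes $x_{n+1}=\eta_n+(1-\eta_n)^2x_n$. This sequence tends to $\frac12$, although $\Gamma=\{0\}$.

Second, on $[-1,1]$ take $B(y,x;z)=-z(y-x)$, $\psi=0$ and $\alpha(x,y)=-(y-x)^2$. These satisfy Assumption 1 of [1], but the solution set of (1) is the nonconvex set $\{-1,0,1\}$.

We now compute dual residuals. The following procedure keeps an outer approximation $K$ of $\operatorname{Fix}(S)\cap Z$ and a finite set $W$ of approximate fixed points.

**Procedure 1.** The input is an admissible $S:D_1\to X_1$, a point $x\in D_1$, and an Opial set $Z$ with a branching rule $\Xi$. If $Ex=0$, return $b=0$. Otherwise set

$$\rho=\tfrac14\|Ex\|,\qquad R=1+\sup_{z\in Z}\|z\|,\qquad\delta=\frac{\rho^2}{4R^2},\qquad K=D_1\cap Z,\qquad W=\emptyset,$$

and repeat the following steps.

1. If $K=\emptyset$, return $b=J(Ex)$.
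2. If $W=\emptyset$, set $b=0$. Otherwise set $b=J(x-w)$, where $w$ is the point of $\operatorname{co}W$ nearest to $x$; in this case, return $b$ if $\min_{y\in K}\langle x-y,b\rangle\ge\frac12\|b\|^2$.
3. Choose a minimizer $z$ of $\langle x-y,b\rangle+\delta\|y\|^2$ over $y\in K$, and evaluate $Ez$.
4. If $\|Ez\|>\delta$, make a *cut*: replace $K$ by
$$\bigcup_{\xi\in\Xi(Ez)}\{y\in K:\langle z-y,\xi\rangle\ge1\}.$$
5. If $\|Ez\|\le\delta$, add $z$ to $W$. If now $\operatorname{dist}(x,\operatorname{co}W)<\rho$, make a *reset*: empty $W$ and halve $\delta$.

The set $K$ is always a finite union of sets, each the intersection of $D_1\cap Z$ with finitely many closed half-spaces. So $K$ is weakly compact and all minima are attained. Each minimization consists of finitely many convex programs that do not involve $S$.

**Theorem 2.** *Procedure 1 stops after finitely many evaluations of $S$ and returns a dual residual of $S$ at $x$ relative to $Z$.*

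**Proof.** We may assume $Ex\neq0$. If $p\in\operatorname{Fix}(S)\cap Z$ and $z\in K$, then $z-p\in V(Ez)\cap(Z-Z)$ by (13). By (17), no cut removes $p$. Thus $K$ always contains $\operatorname{Fix}(S)\cap Z$. Also, $\|b\|\ge\rho$ whenever step 2 is performed with $W\ne\emptyset$. Hence any returned functional is a dual residual.

Suppose that the procedure does not stop.

*There are finitely many resets.* Since $E$ is $2$-Lipschitz, every fixed point is at distance at least $2\rho$ from $x$. By Lemma 4 and separation, there is a unit functional $\zeta$ with

$$\langle x-p,\zeta\rangle\ge2\rho\qquad(p\in\operatorname{Fix}(S)).$$

If $\operatorname{Fix}(S)$ is empty, any unit functional will do. At each reset, some point $y\in\operatorname{co}W$ has $\langle x-y,\zeta\rangle<\rho$. Hence some $z\in W$ has $\langle x-z,\zeta\rangle<\rho$, and this point satisfies $\|Ez\|\le\delta$.

Infinitely many resets would give $\delta\to0$. By Lemma 4, a weak cluster point of these points $z$ would be a fixed point $p$ with $\langle x-p,\zeta\rangle\le\rho$. This is impossible.

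*After the last reset, finitely many points are added to $W$.* Suppose $z$ is added to a nonempty $W$. The test in step 2 has failed, so

$$\langle x-z,b\rangle<\tfrac12\|b\|^2+\delta R^2\le\tfrac34\|b\|^2.$$

Since $\langle x-w,b\rangle=\|b\|^2$, we get $\langle z-w,J(x-w)\rangle\ge\rho^2/4$.

Put $w_t=w+t(z-w)$. By uniform continuity of $J$, there is $t\in(0,1)$, depending only on $x$, $R$ and $\rho$, such that $\langle z-w,J(x-w_t)\rangle\ge\rho^2/8$. By (5),

$$\|x-w_t\|^2\le\|x-w\|^2-t\rho^2/4.$$

So each addition lowers $\operatorname{dist}(x,\operatorname{co}W)^2$ by a fixed positive amount.

*Consequently, from some point on, every pass makes a cut.* Then $b$ and $\delta$ are fixed. Let $K_k$ be the successive sets and $z_k$ the corresponding minimizers. Along a subsequence, $z_k\rightharpoonup z_\infty$, and $z_\infty$ belongs to every $K_k$. Minimality gives

$$\langle x-z_k,b\rangle+\delta\|z_k\|^2\le\langle x-z_\infty,b\rangle+\delta\|z_\infty\|^2.$$

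Thus $\limsup\|z_k\|\le\|z_\infty\|$ along the subsequence, and uniform convexity gives $z_k\to z_\infty$ there. In particular, $Ez_k\to Ez_\infty$ and $\|Ez_\infty\|\ge\delta$.

Since $z_\infty\in K_{k+1}$ and the branching rule is locally bounded,

$$1\le\|z_k-z_\infty\|\max_{\xi\in\Xi(Ez_k)}\|\xi\|\longrightarrow0$$

along the subsequence. This contradiction completes the proof. $\square$

Theorems 1 and 2, with Lemma 6, give the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, compute the dual residuals by Procedure 1. In each of the following cases, every step of (19) uses finitely many values of $T,S_1,\dots,S_N$, and $x_n\to t^*$.*

(a) *$X_1$ has Opial's property and $Z_n=\{x:\|x\|\le n\}$.*

(b) *$Z_1\subset Z_2\subset\cdots$ are nonempty compact convex sets whose union contains $t^*$.*

The next theorem shows that Opial's property is necessary for computing dual residuals relative to balls. It also shows that in $\ell^p$, $p\ne2$, no fixed number of evaluations suffices. By a *finite procedure* we mean a deterministic rule that chooses evaluation points adaptively, learns about $S$ only through its values there, and stops after finitely many evaluations.

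**Theorem 3.**

(a) *If $X_1$ lacks Opial's property, there are a ball $Z$ and a point $x$ such that no finite procedure returns a dual residual at $x$ relative to $Z$ for every nonexpansive $S:X_1\to X_1$ with $S0=0$.*

(b) *Let $X_1=\ell^p$, where $1<p<\infty$ and $p\ne2$. There are a ball $Z$ and a constant $c_p>0$ with the following property. Let $x=d^{-1/p}(1,\dots,1,0,\dots)$ have $d$ nonzero entries. Any finite procedure that returns a dual residual at $x$ relative to $Z$ for every linear nonexpansive $S$ makes at least $c_pd-1$ evaluations on $S=0$.*

**Proof.** (a) Take $v_l\rightharpoonup v\ne0$ and $T_l$ from Lemma 7. Let $x=v$, and let $Z$ be a ball about $0$ containing all $v_l$.

On $S=0$, the procedure makes finitely many evaluations and returns some $b$ with $\|b\|\ge\|v\|/4>0$. For large $l$, the mapping $T_l$ gives the same answers, so the output is again $b$. Since $v_l\in\operatorname{Fix}(T_l)\cap Z$, we obtain $\langle v-v_l,b\rangle\ge\frac12\|b\|^2$. This contradicts $v_l\rightharpoonup v$.

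(b) Put $h(\theta)=\operatorname{sgn}(\theta-\frac13)\,|\theta-\frac13|^{1/(p-1)}$ on $[0,1]$. As $p\ne2$, the number $\frac23h(0)+\frac13h(1)$ is nonzero. Multiply $h$ by a constant so that this number equals $1$. Then, for some $a\in\mathbb R$, the function

$$\tilde h(\theta)=h(\theta)-1-a(\theta-\tfrac13)$$

vanishes at $0$ and $1$. Let $M$ bound $|h|$ and $|\tilde h|$ on $[0,1]$, and let $Z=\{z:\|z\|\le M\}$.

Suppose that on $S=0$ the procedure evaluates at $y^1,\dots,y^k$ and returns $b$. Then $\|b\|\ge\frac14$. Consider the nonempty polytope of all $\theta\in[0,1]^d$ with

$$\sum_{i\le d}(\theta_i-\tfrac13)\,b_i=0,\qquad\sum_{i\le d}(\theta_i-\tfrac13)\,y^j_i=0\quad(1\le j\le k).$$

An extreme point $\theta$ has at most $k+1$ coordinates in $(0,1)$. Define $v_i=d^{-1/p}h(\theta_i)$ for $i\le d$, and $v_i=0$ otherwise.

Then $v\in Z$. Moreover, $Jv$ is a multiple of $(\theta_i-\frac13)_{i\le d}$, so it vanishes at every $y^j$. Put $S'y=\langle y,Jv\rangle v/\|v\|^2$, or $S'=0$ if $v=0$. This linear nonexpansive mapping fixes $v$ and gives the same answers as $S=0$. Therefore

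$$\tfrac18\|b\|\le\tfrac12\|b\|^2\le\langle x-v,b\rangle=-d^{-1/p}\sum_{i\le d}\tilde h(\theta_i)b_i\le M\Big(\frac{k+1}{d}\Big)^{1/p}\|b\|.$$

Hence $k+1\ge(8M)^{-p}d$. $\square$

### 3.1. Examples

**Example 1.** Replacing $x-Tx$ by $J(x-Tx)$ does not give a correct method. Let $X_1=D_1=\mathbb R^2$ with the $\ell^4$ norm, and define

$$T(s,t)=\frac{s+8t}{17}\,(1,2).$$

By Hölder's inequality, $T$ is a norm-one projection. Let $g\equiv u=(8,-1)$, and let all other data be trivial. Then $\Gamma=\mathbb R(1,2)$ and

$$t^*=\Pi_\Gamma u=\frac{510}{\sqrt{17\cdot4097}}\,(1,2)\ne0.$$

Start at $x_1=u$, and use $J(d_n-Td_n)$ in place of $b_{0,n}$, with $b_{i,n}=0$ for $i\ge1$. Since $Tu=0$ and $J$ is homogeneous, all iterates stay on the line $\mathbb Ru$. They cannot converge to $t^*$.

**Example 2.** We give a branching rule in $\ell^p$, $1<p<\infty$, for any $Z$ of diameter at most $r$. Let $P_m$ keep the first $m$ coordinates. For $e\ne0$, let $c$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

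$$c<\frac{\|e\|}{4},\qquad c^p+pc(r+c)^{p-1}<\Big(\frac{\|e\|}{2}\Big)^p,\qquad cr+r\|e\|\Big(\frac{2c}{\|e\|}\Big)^{p-1}<\frac{\|e\|^2}{2}.$$

Let $m$ be the least integer with $\|e-P_me\|<c$. We claim that $\|P_mv\|\ge c$ whenever $v\in V(e)$ and $\|v\|\le r$.

Suppose instead that $\|P_mv\|<c$. If $\|v-e\|\le\|v\|$, then

$$(\|e\|/2)^p+\|v\|^p-c^p\le\|v-P_me\|^p\le(\|v\|+c)^p,$$

contrary to the second condition on $c$. If $2\langle e,Jv\rangle\ge\|e\|^2$, then $\|v\|\ge\|e\|/2$ and

$$\tfrac12\|e\|^2\le\langle e,Jv\rangle\le cr+\|e\|\,\|v\|\big(\|P_mv\|/\|v\|\big)^{p-1},$$

contrary to the third. This proves the claim.

With $e_i^*$ denoting the coordinate functionals, we may therefore take

$$\Xi(e)=\{\pm c^{-1}m^{1/p}e_i^*:1\le i\le m\}.$$

Locally in $e\neq0$, the number $c$ is bounded below and $m$ is bounded above, so this is a branching rule. Every half-space used in Procedure 1 then bounds a single coordinate.

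**Example 3.** In $L^p[0,1]$, $1<p<\infty$, extend functions by zero and put

$$Z_n=\big\{x:\|x\|_p\le n,\ \ \|x(\cdot+h)-x\|_{L^p(\mathbb R)}\le n|h|^{1/n}\text{ for }|h|\le1\big\}.$$

These sets are convex and increasing, and they are compact by the Kolmogorov–Riesz theorem. Corollary 1(b) thus gives strong convergence whenever the $L^p$ modulus of continuity of $t^*$ is $O(|h|^s)$ for some $s>0$. Neither $s$ nor the implied constant has to be known.

### 3.2. Application: Solvability in Lebesgue Spaces

Theorem 3 concerns one ingredient of our scheme. We now show that, without prior information such as that in Example 3, no other scheme can succeed in $L^p[0,1]$ for $p\ne2$.

An *evaluation method* chooses points $y_1,y_2,\dots$, receives $Ty_1,Ty_2,\dots$, and produces outputs $x_1,x_2,\dots$. The point $y_n$ is a function of a random seed and the first $n-1$ answers. The output $x_n$ is a function of the seed and the first $n$ answers. For each $T$, both are assumed to be measurable in the seed.

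The method may know all data other than $T$ and may perform arbitrary computations. Deterministic methods are a special case. Methods that use finitely many values per iteration are included by repeating outputs.

**Theorem 4.** *Let $X_1=(\bigoplus_{m\ge0}Y_m)_{\ell^q}$, where $1<q<\infty$ and each $Y_m$ is a uniformly convex Banach space without Opial's property. There are a bounded linear operator $A:X_1\to\ell^2$ and a point $\beta\in\ell^2$ with the following property. For every evaluation method, there is a nonexpansive $T:X_1\to X_1$ such that*

$$\Gamma=\{x:Tx=x,\ Ax=\beta\}\ne\emptyset,$$

*but the outputs do not almost surely converge weakly to a point of $\Gamma$.*

This is our common solution problem with $D_1=X_1$, $D_2=\{\beta\}$, $B_j=\psi_j=0$, $f=0$ and $S_i=I$.

**Proof.** Write $x^{(m)}$ for the component of $x$ in $Y_m$. For each $m\ge1$, take $v_{m,l}$ and $T_{m,l}$ from Lemma 7. After rescaling, we may assume $\|v_{m,l}\|\le2^{-m}$. The weak limit of $\{v_{m,l}\}_l$ is nonzero. After discarding finitely many $l$, there are therefore a unit functional $\xi_m\in Y_m^*$ and $c_m\in(0,1)$ with

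$$\langle v_{m,l},\xi_m\rangle\ge2c_m\qquad\text{for all }l.$$

Fix a unit functional $\xi_0\in Y_0^*$ and put $\chi(x)=\langle x^{(0)},\xi_0\rangle$. For $m\geq1$, define

$$(Ax)_m=2^{-m}\big(\langle x^{(m)},\xi_m\rangle-(-1)^mc_m\chi(x)\big),\qquad\beta_m=2^{-m}c_m.$$

The equation $Ax=\beta$ says that

$$\langle x^{(m)},\xi_m\rangle=c_m\big(1+(-1)^m\chi(x)\big)\qquad(m\ge1).\tag{25}$$

We consider mappings $T$ that act blockwise. On $Y_0$ they are the identity. On each $Y_m$ with $m\ge1$ they equal either $0$ or some $T_{m,l}$; in the second case we call the block *active*. Such mappings are nonexpansive on $X_1$.

If all even blocks are active, then $\Gamma\ne\emptyset$. Indeed, choose $x^{(0)}$ with $\chi(x)=1$, put $x^{(m)}=0$ for odd $m$, and choose $x^{(m)}\in[0,v_{m,l}]$ satisfying (25) for even $m\ge2$. In the same way, $\Gamma\ne\emptyset$ if all odd blocks are active.

By (25), an inactive odd block forces $\chi=1$ on $\Gamma$, and an inactive even block forces $\chi=-1$ on $\Gamma$.

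Now fix an evaluation method. We define a mapping $T^\pi$ for every finite word $\pi$ in the letters $0$ and $1$. For the empty word, no block is active.

Suppose $T^\pi$ is defined for a word of length $n$, and let $i\in\{0,1\}$. Let $m\ge1$ be the first inactive block with $m\equiv i\pmod2$. By Lemma 7(b) and dominated convergence, we can choose $l$ so that the following event has probability at least $1-2^{-n}$: the mapping $T_{m,l}$ vanishes at the $m$-th components of the first $n$ evaluation points of the run on $T^\pi$. We obtain $T^{\pi i}$ from $T^\pi$ by activating block $m$ with this $T_{m,l}$.

For an infinite word $\pi$, let $\pi|n$ be its initial segment of length $n$, and let $T^\pi$ contain all the activations made along $\pi$. Some letter occurs infinitely often, so all blocks of one parity are active. Thus $\Gamma\ne\emptyset$ for $T^\pi$.

Fix $n$. With probability at least $1-2^{1-n}$, the events used to pass from $\pi|j$ to $\pi|(j+1)$ occur for all $j\ge n$. In that case, induction on $j$ shows that all the runs on $T^{\pi|j}$, $j\ge n$, share their first $n$ evaluation points and answers. Every block activated after stage $n$ vanishes at these points. Hence the runs on $T^\pi$ and $T^{\pi|n}$ have the same $n$-th output.

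Suppose that the method converges weakly to a point of $\Gamma$ almost surely for every infinite word $\pi$. Let $\bar\chi=\max\{-1,\min\{1,\chi\}\}$, and put

$$H_n(\pi)=\mathbb E\,\bar\chi\big(x_n(T^{\pi|n})\big).$$

This function depends only on the first $n$ letters, so it is continuous on $\{0,1\}^{\mathbb N}$. By the previous paragraph, it differs from $\mathbb E\,\bar\chi(x_n(T^\pi))$ by at most $2^{2-n}$. Dominated convergence shows that $H_n$ converges pointwise to a function $H$.

If $\pi$ is eventually $0$, some odd block is inactive, so $H(\pi)=1$. If $\pi$ is eventually $1$, then $H(\pi)=-1$. Both sets of words are dense, so $H$ has no point of continuity. By Baire's theorem, however, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. This contradiction proves the theorem. $\square$

**Corollary 2.** *Let $X_1=L^p(\mu)$, where $1<p<\infty$ and $\mu$ is $\sigma$-finite.*

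(a) *If $p=2$ or $\mu$ is purely atomic, then for all data satisfying the hypotheses of Theorem 1, scheme (19) can be run with finitely many values of $T,S_1,\dots,S_N$ per step so that it converges strongly to $t^*$.*

(b) *In every other case, no evaluation method converges weakly to a point of $\Gamma$ almost surely for all such data.*

**Proof.** In case (a), $X_1$ has Opial's property, so Corollary 1(a) applies.

In case (b), partition the measure space into sets $\Omega_0,\Omega_1,\dots$, each with a nonatomic part of positive measure. Then $X_1$ is the $\ell^p$-sum of the spaces $L^p(\Omega_m)$. Each of them contains an isometric copy of $L^p[0,1]$ and therefore lacks Opial's property. Theorem 4 applies. $\square$

## 4. Conclusions

Under Assumptions 1 and 2 and conditions (i)–(iv), the viscosity theorem of [1] extends to uniformly convex and uniformly smooth Banach spaces, for mappings that are nonexpansive or strictly pseudo-contractive with respect to the norm. Each step needs only finitely many values of these mappings if $X_1$ has Opial's property, or if the limit lies in a prescribed increasing union of compact convex sets. Among the spaces $L^p(\mu)$ with $1<p<\infty$ and $\sigma$-finite $\mu$, an evaluation method that works without prior information exists exactly in the Hilbert and purely atomic cases.

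We prove no upper bound on the cost of Procedure 1, and the number of its convex subproblems may grow rapidly. Theorem 3(b) shows that in $\ell^p$, $p\ne2$, the worst-case number of evaluations grows at least linearly with the size of the support. Two questions remain open: how closely this bound can be approached, and whether the conclusion of Theorem 4 holds in every uniformly convex and uniformly smooth space without Opial's property.
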